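# Efficient Inference in Regression Discontinuity Designs under Nonconvex Restrictions on the Specification Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short an honest confidence interval (CI) can be when the restriction on the conditional expectation function is not convex. Restrictions that infer the size of the bias from the observed lack of fit are of this kind. In the normal model for the cell means, we show that for *every* function class the efficiency bound at a given function is determined by a capacity, up to a factor of two in the sample size and dimension-free constants. The factor of two cannot be reduced. The result extends the modulus-of-continuity theory from convex classes to arbitrary ones, and gives a general converse to the second moment method. We also show that a union of $k$ CIs loses at most a factor of order $\sqrt{\log k}$ in sample size, and that this order is sharp. Finally, the bounded misspecification CI of Kolesár and Rothe (2018), although very conservative, is efficient up to a bounded number of standard errors in every design.

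## 1. Introduction

When the running variable of a regression discontinuity design (RDD) is discrete, the conditional expectation function (CEF) has to be extrapolated from its support points to the threshold. Lee and Card (2008) suggested judging the error of this extrapolation by the errors that the fitted polynomial makes at the support points, which they modeled as random. Kolesár and Rothe (2018, KR hereafter) showed that the resulting clustered CIs can undercover badly. They proposed two CIs that are honest, that is, valid uniformly over a stated class of CEFs. The first class bounds the second derivative by a constant chosen by the researcher. The second, the bounded misspecification error (BME) class, needs no such constant. It bounds the specification error at the threshold by the largest one at the support points.

The first class is convex, and efficiency over convex classes is well understood. The attainable length is governed by a modulus of continuity, which compares the true CEF with a single alternative (Donoho, 1994; Low, 1997; Cai and Low, 2004a; Armstrong and Kolesár, 2018). Imbens and Wager (2019) apply this theory to RDDs, and Freeman (2026) studies the local power of such CIs.

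The BME class is not convex. Neither is any other restriction that allows for a bounded unidentified bias without referring to the units of the outcome. Further examples are the class on which clustering works in large samples, and the relative magnitudes restriction of Rambachan and Roth (2023). For such classes the modulus can be of the wrong order. When a CI is very wide, as the BME CI often is, existing theory therefore does not say whether the method or the assumption is responsible. The closest general results concern unions of $k$ convex sets, and leave a gap of order $\log k$ in the sample size (Cai and Low, 2004b; Juditsky and Nemirovski, 2020).

In this paper, we derive an efficiency bound for arbitrary classes. Let $S$ collect the standardized deviations from the true CEF that would make a given false value of the treatment effect correct. Define its capacity by

$$
\operatorname{Cap}(S)^{-1}=\inf \mathbb E\exp(\theta'\vartheta),
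$$

where $\theta$ and $\vartheta$ are independent draws from a distribution on $S$, and the infimum is over that distribution. Let $\beta_\alpha(S)$ be the smallest probability with which an honest level-$\alpha$ test fails to reject the false value. Our main result is that, for every $S$ and every $c<1/2$,

$$
(1-\alpha)^2\operatorname{Cap}(S)\le \beta_\alpha(S)\le C(\alpha,c)\operatorname{Cap}(\sqrt c\,S).
$$

Multiplying $S$ by $\sqrt c$ amounts to multiplying the sample size by $c$. The constant does not depend on the class or on the number of support points.

The left inequality is the second moment method (Ingster and Suslina, 2003). The right inequality is our contribution: whenever that method fails to rule out a powerful test, one exists with slightly more than twice as many observations. Matching tests have previously been found for particular sets (Baraud, 2002; Addario-Berry et al., 2010), and related bounds are known to be tight under convexity (Polyanskiy and Wu, 2019).

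The form of the result resembles capacity estimates for hitting probabilities (Benjamini et al., 1995). The constant $1/2$ appears in Kahane's (1985) theory of multiplicative chaos; see Sato and Tamashiro (1994) and Shamov (2016) for its relation to random shifts of a Gaussian vector. The strongest general necessary condition we know in that literature, due to Shamov, gives polynomial moments of $\theta'\vartheta$ after a change of measure. We obtain an exponential tail with the best exponent.

We then turn to CIs that are unions of $k$ conventional ones. These are common in sensitivity analysis (Conley et al., 2012), and their conservativeness has prompted refinements (Bei, 2024). We show that their loss in sample size is at most of order $\sqrt{\log k}$, for every covariance matrix and parameter value. For the BME CI we show that no honest competitor improves on it by more than a bounded number of standard errors, except with probability about $\alpha$ at each endpoint.

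Section 2 reviews evidence on the BME CI, and Section 3 describes the framework. Section 4 contains the general bounds, and Section 5 treats union CIs. Section 6 concludes. All proofs are in the appendix.

## 2. Evidence on the Length of BME Confidence Intervals

In KR's application to unemployment benefits, the global linear specification gives a conventional 95% CI of $(10.4,19.2)$ weeks and a BME CI of $(-31.8,60.7)$. In their simulation with a linear CEF, 50 support points per side and 10,000 observations, the average half-lengths are about $0.025$ and $0.25$. The reported coverage of the BME CI is 100%.

In that simulation all specification errors are zero, and a cell mean has standard deviation $0.032$. The largest of 50 absolute residuals is about 2.5 standard deviations. The two sides together thus contribute about $0.16$ to the half-length through noise alone. One might hope to remove this amount by a bias correction. Section 5 shows that such corrections are possible for some restrictions, but that under BME the leading term cannot be removed as the number of support points grows.

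## 3. Econometric Framework

### 3.1. Model and CIs

The estimation window contains support points $x_1,\dots,x_G$, with $N\pi_g$ observations at $x_g$. For a CEF $\mu$, write $\boldsymbol\mu=(\mu(x_1),\dots,\mu(x_G))'$, and let $\tau(\mu)$ be the jump at the threshold. We observe the cell means

$$
\bar Y\sim\mathcal N(\boldsymbol\mu,\Sigma/N),\qquad \Sigma=\operatorname{diag}(\sigma_g^2/\pi_g), \tag{3.1}
$$

where $\Sigma$ is known and nonsingular. This is the normal approximation on which the BME CI is based, and we take it to be exact. We treat $N$ as a positive real number. Theorems 1–3 hold for any positive definite $\Sigma$ and any real-valued parameter $\tau(\mu)$.

A possibly randomized CI $[L,U]$ is *honest* over a class $\mathcal M$ if $P_\mu(L\le\tau(\mu)\le U)\ge1-\alpha$ for all $\mu\in\mathcal M$. Fix $\mu_0\in\mathcal M$. Let $\underline\tau_0$ and $\bar\tau_0$, assumed finite, be the infimum and supremum of the identified set $\{\tau(\mu):\mu\in\mathcal M,\ \boldsymbol\mu=\boldsymbol\mu_0\}$. We measure a CI by its *excess length*

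$$
(U-\bar\tau_0)_++(\underline\tau_0-L)_+ .
$$

The efficiency bound $\mathcal L_N(\mu_0)$ is the infimum of the expected excess length under $\mu_0$ over all honest CIs. Throughout, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, $z_a=\Phi^{-1}(a)$, and $z=z_{1-\alpha/2}$.

### 3.2. Restrictions calibrated by the fit

Consider the least squares fit, with weights $\pi_g$, of a polynomial of order $p$ on each side of the threshold. Each side is assumed to have at least $p+1$ support points. Let $H$ be the hat matrix, $\tau_h=w'\boldsymbol\mu$ the jump in the fitted polynomials, and $\delta=(I-H)\boldsymbol\mu$ the vector of specification errors. Their estimates are $\hat\tau=w'\bar Y$ and $\hat\delta=(I-H)\bar Y$.

For a function $\rho\ge0$ with $\rho(a\delta)=|a|\rho(\delta)$, let

$$
\mathcal M_\rho=\{\mu:\ |\tau(\mu)-\tau_h|\le\rho(\delta)\}.
$$

Nothing else is assumed about the limits at the threshold, so the identified set is $[\tau_h\pm\rho(\delta)]$. The BME class yields the identified set with

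$$
\rho(\delta)=\max_{x_g<0}|\delta_g|+\max_{x_g\ge0}|\delta_g|. \tag{3.2}
$$

The choice $\rho(\delta)=z(\sum_gw_g^2\delta_g^2)^{1/2}$ gives the limit of the clustered CI as $N\to\infty$ with the CEF fixed.

Nonconvexity cannot be avoided here. A convex class that is closed under $\mu\mapsto a\mu$ for all real $a$ is a linear space, and under a linear space the identified set is a point or the whole line.

## 4. Efficiency Bounds for Arbitrary Classes

### 4.1. Testing and capacity

Let $X\sim\mathcal N(\theta,I_G)$. For $S\subseteq\mathbb R^G$, define

$$
\beta_\alpha(S)=\inf\{\mathbb E_0\phi(X):\ 0\le\phi\le1,\ \ \mathbb E_\theta\phi(X)\ge1-\alpha\text{ for all }\theta\in S\}.
$$

Here $\phi$ is the probability of not rejecting the hypothesis $\theta\in S$. For a finitely supported probability distribution $Q$, define the *energy*, and for a set $S$ the *capacity*, by

$$
\mathcal E(Q)=\iint e^{\theta'\vartheta}\,dQ(\theta)\,dQ(\vartheta),\qquad \operatorname{Cap}(S)=\sup_{Q(S)=1}\frac1{\mathcal E(Q)},
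$$

with $\operatorname{Cap}(\emptyset)=0$. By Jensen's inequality $\mathcal E(Q)\ge\exp(\|\int\theta\,dQ\|^2)$, so $\operatorname{Cap}(S)\le1$.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $c\in(0,1/2)$, and put*

$$
C(\alpha,c)=1+\frac{2c}{\alpha}\int_0^\infty \exp\{-(\tfrac12-c)m+z\sqrt m\}\,dm .
$$

*(i) For every $G$ and every $S\subseteq\mathbb R^G$,*

$$
(1-\alpha)^2\operatorname{Cap}(S)\le\beta_\alpha(S)\le C(\alpha,c)\operatorname{Cap}(\sqrt c\,S). \tag{4.1}
$$

*(ii) Let $\alpha<1/2$. No finite constant makes the upper bound true for all $S$ at $c=1/2$. No positive constant makes the lower bound true for all $G$ and $S$ if $\operatorname{Cap}(S)$ is replaced by $\operatorname{Cap}(\sqrt{c'}S)$ with $c'<1$.*

Thus, along any sequence of problems, $\operatorname{Cap}(S)\to0$ is necessary for power tending to one. It is also sufficient once the sample size is multiplied by any fixed number greater than two.

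The upper bound rests on a property of the least favorable measure $\lambda$ of the testing problem. For finite $S$, we show that every point $\theta$ of its support satisfies

$$
\lambda\{\vartheta:\theta'\vartheta\ge m\}\le\frac2\alpha\exp(-m/2+z\sqrt m)\qquad\text{for all }m>0. \tag{4.2}
$$

**Remark 1.** Capacity is defined by a quadratic program that involves only inner products. The energy is convex in $Q$, by (A.1) below, and invariant under orthogonal maps. If $S$ is the orbit of a finite orthogonal group, the uniform distribution is therefore optimal. For every such testing problem, the moment generating function of $\theta'\vartheta$ determines the required sample size in the sense just described.

### 4.2. Length of honest CIs

For $t>0$, let

$$
S_t^+=\{\Sigma^{-1/2}(\boldsymbol\mu-\boldsymbol\mu_0):\ \mu\in\mathcal M,\ \tau(\mu)\ge\bar\tau_0+t\},
$$

and define $S_t^-$ in the same way with $\tau(\mu)\le\underline\tau_0-t$. Put

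$$
\Omega_N(\mu_0)=\int_0^\infty\left[\operatorname{Cap}(\sqrt N S_t^+)+\operatorname{Cap}(\sqrt N S_t^-)\right]dt .
$$

**Theorem 2.** *For every class $\mathcal M$, every $\mu_0\in\mathcal M$ with a bounded identified set, and every $c\in(0,1/2)$,*

$$
(1-\alpha)^2\,\Omega_N(\mu_0)\le\mathcal L_N(\mu_0)\le4C(\alpha,c)\,\Omega_{cN}(\mu_0).
$$

If $\mathcal M$ is convex and $\tau$ is linear, the sets $S_t^\pm$ are convex. Jensen's inequality then gives $\operatorname{Cap}(\sqrt NS_t^\pm)=\exp\{-N\operatorname{dist}(0,S_t^\pm)^2\}$, and $\Omega_N$ is a weighted average of the usual modulus of continuity. Without convexity, a mixture of alternatives can be much harder to detect than any one of them.

**Remark 2.** The bound $\mathcal L_N(\mu_0)$ is a power envelope. The CI that achieves the upper bound is honest over all of $\mathcal M$, but directs its power at $\mu_0$. Even for convex classes, one CI need not attain the envelope everywhere (Cai and Low, 2004a). Sections 4.3 and 5 give results for CIs that do not depend on $\mu_0$.

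KR assess clustered standard errors partly by asking whether they are large enough on average. Theorem 2 implies that bounds which are correct only on average already guarantee the existence of a comparably short honest CI.

**Corollary 1.** *Let $c\in(0,1/2)$. Suppose that at sample size $cN$ the statistics $\hat\tau^\pm$ satisfy $\mathbb E_\mu\hat\tau^-\le\tau(\mu)\le\mathbb E_\mu\hat\tau^+$ for all $\mu\in\mathcal M$. Let $R^-$ and $R^+$ be their root mean squared errors under $\mu_0$ as estimators of $\underline\tau_0$ and $\bar\tau_0$. Then $\mathcal L_N(\mu_0)\le8C(\alpha,c)(R^-+R^+)$.*

As in Barankin's (1949) theory of unbiased estimation, the variances are restricted only at $\mu_0$. They may be infinite elsewhere in the class.

### 4.3. Calibrated restrictions and random specification errors

Suppose that $\sigma_g^2=\sigma^2$ for all $g$. Call a finitely supported distribution of specification errors, that is, of vectors in the range of $I-H$, *hidden* if two independent draws $\delta$ and $\tilde\delta$ satisfy

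$$
\mathbb E\exp\Big(\frac N{\sigma^2}\sum_g\pi_g\delta_g\tilde\delta_g\Big)\le2 .
$$

Let $\bar\rho$ be the supremum of all $t$ such that $\rho(\delta)\ge t$ with probability one under some hidden distribution.

**Proposition 1.** *There are positive constants $a_\alpha$ and $A_\alpha$, depending only on $\alpha$, such that the following holds for every design and every $\rho$.*

*(i) Every CI that is honest over $\mathcal M_\rho$ has expected excess length at least $a_\alpha(\operatorname{sd}(\hat\tau)+\bar\rho)$ at each $\mu_0\in\mathcal M_\rho$ with $\delta=0$.*

*(ii) A single honest CI, centered at $\hat\tau$, has expected excess length at most $A_\alpha(\operatorname{sd}(\hat\tau)+\bar\rho)$ at all such $\mu_0$.*

This gives random specification errors a role in a fixed population. The cost of a calibrated restriction is the largest bias it permits under a random error model that the data cannot reliably detect. That model is determined by $\rho$, and its errors need not be independent.

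**Remark 3.** Suppose all cell means have standard deviation $s$, and let $\rho(\delta)$ be the $j$th largest of the $|\delta_g|$. Appendix A.4 shows, without constructing a test, that

$$
\bar\rho^{\,2}\le2s^2\log(1+\sqrt{2G}/j). \tag{4.3}
$$

The bound on $\bar\rho$ is of order $s\sqrt{\log G}$ for the maximum, but only $sG^{-1/4}$ for the median. These rates are familiar from sparse testing (Baraud, 2002) and distribution-free regression (Lee and Barber, 2021).

## 5. Union Confidence Intervals

### 5.1. Arbitrary union bounds

Suppose that for every $\boldsymbol\mu\in\mathbb R^G$ the identified set is a nonempty interval

$$
\Big[\min_{j\le k}l_j(\boldsymbol\mu),\ \max_{j\le k}u_j(\boldsymbol\mu)\Big],
$$

where the $l_j$ and $u_j$ are affine. The union CI has upper endpoint $\max_j\{u_j(\bar Y)+z\operatorname{sd}(u_j(\bar Y))\}$, and its lower endpoint is defined analogously.

**Theorem 3.** *(i) Let $\eta>0$ and $\kappa\ge\max\{8,\ 4z^2/\eta,\ \sqrt{32\log(k)/\eta}\}$. For every $\Sigma$ and $\mu_0$, the expected excess length of the union CI at sample size $\kappa N$ is at most $e^\eta(1-\alpha)^{-2}\mathcal L_N(\mu_0)$.*

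*(ii) For every $G$ there is a problem with $k=2^G$ in which, for all $\kappa>0$, that expected excess length is at least $a_\alpha'(\sqrt{\log k}/\kappa)^{1/2}\mathcal L_N(\mu_0)$. Here $a_\alpha'>0$ depends only on $\alpha$.*

In the example for part (ii), the bound is a sum of absolute errors. Most of the upward bias of its plug-in estimate can be removed without losing honesty. We show next that this is not so for the largest absolute error.

### 5.2. The BME CI

The BME CI $[L_{\rm BME},U_{\rm BME}]$ is the union CI for the functions $\tau_h\pm\delta_g\pm\delta_{g'}$ with $x_g<0\le x_{g'}$. Let $\bar s$ be the largest standard deviation among $\hat\tau$, the cell means $\bar Y_g$, and the fitted values $(H\bar Y)_g$.

**Theorem 4.** *For every $\varepsilon\in(0,1-\alpha)$ there is a constant $A$, depending only on $\varepsilon$, $\alpha$ and $p$, with the following property. For all support points, cell sizes and variances in (3.1), every $\mu_0$ in the BME class, and every CI $[L,U]$ that is honest over that class,*

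$$
P_{\mu_0}(U\ge U_{\rm BME}-A\bar s)\ge1-\alpha-\varepsilon,\qquad P_{\mu_0}(L\le L_{\rm BME}+A\bar s)\ge1-\alpha-\varepsilon .
$$

*Moreover, if $e_{\rm BME}$ is the expected excess length of the BME CI under $\mu_0$, then*

$$
\mathcal L_N(\mu_0)\ge(1-\alpha-\varepsilon)\,e_{\rm BME}-A\bar s .
$$

The loss $A\bar s$ involves no factor that grows with $G$. Whenever $e_{\rm BME}/\bar s\to\infty$, the limiting efficiency of the BME CI is therefore at least $1-\alpha$.

For example, take a correctly specified, equally spaced design with $G/2$ points per side and cell standard deviation $s$. Each endpoint of the BME CI then lies about $2s\sqrt{2\log G}$ from the true effect, and its coverage tends to one. Yet a 95% BME CI is asymptotically at least 95% efficient, even against honest CIs tailored to that CEF.

## 6. Conclusions

The efficiency bound for honest inference over any class is described by a capacity, with a sharp gap of two in the sample size. For the BME class, the bound shows that the length of the CI in designs with many support points is due to the assumption. Large gains require a different restriction, such as one based on a typical specification error rather than the largest. Our results are for the normal model with known variances, and we have not optimized the multiplicative constants.

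## Appendix A. Proofs of Results in Section 4

Let $Z\sim\mathcal N(0,I_G)$ and $\ell_\theta(x)=\exp(\theta'x-\|\theta\|^2/2)$. For a finitely supported measure $\lambda$, write $|\lambda|$ for its mass and $L_\lambda=\sum_\theta\lambda_\theta\ell_\theta$. Since $\mathbb E\,\ell_\theta(Z)\ell_\vartheta(Z)=e^{\theta'\vartheta}$,

$$
\mathbb E L_Q(Z)=1,\qquad \mathbb E L_Q(Z)^2=\mathcal E(Q). \tag{A.1}
$$

If $\lambda\ne0$ puts no mass at the origin, then $L_\lambda$ is real analytic and unbounded. Its level sets therefore have measure zero. The function $\log L_\lambda$ is convex.

### A.1. Auxiliary Lemma

We use Ehrhard's (1983) inequality. If $\gamma$ is standard Gaussian measure, $A$ and $B$ are closed convex sets with measure in $(0,1)$, and $a\in[0,1]$, then

$$
\Phi^{-1}\big(\gamma(aA+(1-a)B)\big)\ge a\,\Phi^{-1}(\gamma(A))+(1-a)\,\Phi^{-1}(\gamma(B)).
$$

Applied to the sublevel sets of a convex function $f$, it shows that $\Phi^{-1}(P(f(Z)\le y))$ is concave in $y$ where it is finite. Paouris and Valettas (2018) and Chen (2023) prove related inequalities for lower tails and moment generating functions of convex functions.

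**Lemma 1.** *Let $Q$ be a finitely supported distribution with no mass at the origin, and let $f=\log L_Q(Z)$. Suppose that $m>0$ and $b\in\mathbb R$ satisfy*

$$
P(f\le b-m)\ge\alpha\qquad\text{and}\qquad\mathbb E[e^f\mathbf 1\{f\le b\}]\ge\alpha .
$$

*Then $b+\log(2/\alpha)\ge m/2-z\sqrt m$.*

*Proof.* The second condition gives $e^b\ge\alpha$, which proves the claim if $m\le z^2$. The claim is also immediate if $e^{b-m}\ge\alpha/2$. Assume therefore that $m>z^2$ and $e^{b-m}<\alpha/2$.

Let $\Psi(y)=\Phi^{-1}(P(f\le y))$. On $[b-m,\infty)$ this function is finite, concave and nondecreasing, and it tends to infinity. Hence it is strictly increasing there. Since $f$ has a continuous distribution, $V=\Psi(f)$ is standard normal. Put

$$
v_0=\Psi(b-m)\ge-z,\qquad v_1=\Psi(b),\qquad r=\frac m{v_1-v_0},\qquad \tilde f=b+r(V-v_1).
$$

By concavity, $\Psi(y)\ge v_1+(y-b)/r$ for $y\in[b-m,b]$, and the reverse inequality holds for $y\ge b$. Thus $f\le\tilde f$ on the event $\{b-m\le f\le b\}$, and $f\ge\tilde f$ on $\{f>b\}=\{V>v_1\}$.

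Let $D=\mathbb Ee^{\tilde f}=\exp(b-rv_1+r^2/2)$. The two comparisons, together with $\mathbb Ee^f=1$, give

$$
D\,\Phi(v_1-r)=\mathbb E[e^{\tilde f}\mathbf 1\{V\le v_1\}]\ge\alpha-e^{b-m}\ge\alpha/2,
$$

$$
D\,\bar\Phi(v_1-r)=\mathbb E[e^{\tilde f}\mathbf 1\{V>v_1\}]\le\mathbb E[e^f\mathbf 1\{f>b\}]\le1-\alpha .
$$

Dividing the first line by the second shows that $\Phi(v_1-r)\ge\alpha/2$, so $rv_1\ge r^2-rz$. We also have $rv_1=m+rv_0\ge m-rz$. The first line gives $D\ge\alpha/2$, and therefore

$$
b+\log(2/\alpha)\ge rv_1-r^2/2\ge\max\{r^2,m\}-r^2/2-rz .
$$

The right side decreases in $r$ on $(0,\sqrt m]$. It increases on $[\sqrt m,\infty)$ because $\sqrt m>z$. Its minimum is $m/2-z\sqrt m$. ∎

### A.2. Proof of Theorem 1

*Lower bound.* If $\phi$ is feasible and $Q(S)=1$, the Cauchy–Schwarz inequality and (A.1) give

$$
(1-\alpha)^2\le(\mathbb E[\phi(Z)L_Q(Z)])^2\le\mathbb E\phi(Z)\cdot\mathcal E(Q).
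$$

*Reduction of the upper bound to finite sets.* The functions $0\le\phi\le1$ form a weak-\* compact subset of $L^\infty(\gamma)$, and each map $\phi\mapsto\mathbb E_\theta\phi$ is weak-\* continuous. So the infimum defining $\beta_\alpha(S)$ is attained. By the finite intersection property, it equals the supremum of $\beta_\alpha(F)$ over finite $F\subseteq S$. Capacity increases with the set, so we may take $S$ finite and nonempty. We may also assume $0\notin S$, since otherwise $\operatorname{Cap}(\sqrt cS)=1$.

*The least favorable measure.* We use the dual of the testing problem (Krafft and Witting, 1967). For $\lambda\in[0,\infty)^S$, let

$$
J(\lambda)=\mathbb E\min\{L_\lambda(Z),1\}-\alpha|\lambda| .
$$

This function is continuous and tends to $-\infty$ as $|\lambda|\to\infty$, so it has a maximizer $\lambda$. Its right partial derivatives at zero equal $1-\alpha$, so $\lambda\ne0$.

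Because $P(L_\lambda(Z)=1)=0$, dominated convergence shows that the partial derivative in $\lambda_\theta$ is $P_\theta(L_\lambda(X)\le1)-\alpha$. The first-order conditions are

$$
P_\theta(L_\lambda(X)\le1)\le\alpha\ \text{ for all }\theta\in S,\quad\text{with equality if }\lambda_\theta>0. \tag{A.2}
$$

Hence $\phi=\mathbf 1\{L_\lambda>1\}$ is feasible, and Markov's inequality gives

$$
\beta_\alpha(S)\le|\lambda|. \tag{A.3}
$$

*Proof of (4.2).* Fix $\theta$ with $\lambda_\theta>0$ and $m>0$. Let $B=\{\vartheta:\lambda_\vartheta>0,\ \theta'\vartheta\ge m\}$, which we may assume nonempty. Let $Q$ be $\lambda$ restricted to $B$ and normalized, and put $b=-\log\lambda(B)$. We check the two conditions of Lemma 1.

First, $\ell_\vartheta(\theta+Z)=e^{\theta'\vartheta}\ell_\vartheta(Z)$, so $L_\lambda(\theta+Z)\ge e^{m-b}L_Q(Z)$. By (A.2),

$$
P(L_Q(Z)\le e^{b-m})\ge P(L_\lambda(\theta+Z)\le1)=\alpha .
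$$

Second, $L_Q\le e^bL_\lambda$. Applying (A.2) at every point of $B$,

$$
\mathbb E[L_Q(Z)\mathbf 1\{L_Q(Z)\le e^b\}]\ge\sum_{\vartheta\in B}Q_\vartheta\,P_\vartheta(L_\lambda(X)\le1)=\alpha .
$$

Lemma 1 now yields (4.2).

*Upper bound.* For every $\theta$ in the support of $\lambda$, (4.2) gives

$$
\sum_\vartheta\lambda_\vartheta e^{c\theta'\vartheta}\le|\lambda|+\int_0^\infty ce^{cm}\lambda\{\vartheta:\theta'\vartheta\ge m\}\,dm\le|\lambda|+C(\alpha,c)-1 .
$$

Multiply by $\lambda_\theta/|\lambda|^2$ and sum over $\theta$. Using (A.3) and $0<\beta_\alpha(S)\le1$,

$$
\frac1{\operatorname{Cap}(\sqrt cS)}\le1+\frac{C(\alpha,c)-1}{|\lambda|}\le\frac{C(\alpha,c)}{\beta_\alpha(S)} .
$$

This proves (i).

*Sharpness.* Let $S$ be a single point of norm $r$. The Neyman–Pearson lemma gives $\beta_\alpha(S)=\bar\Phi(r-z_{1-\alpha})$, while $\operatorname{Cap}(S/\sqrt2)=e^{-r^2/2}$. Since $z_{1-\alpha}>0$, the ratio diverges as $r\to\infty$.

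For the lower bound we use the spiked matrix model, in which the second moment method is known to be tight (Perry et al., 2018). Choose $a>1$ with $c'a^2<1$, and let

$$
S_n=\{a(2n)^{-1/2}xx':x\in\{-1,1\}^n\}\subset\mathbb R^{n\times n}.
$$

Under the uniform distribution, the inner product of two independent draws is $a^2\xi^2/2$, where $\xi$ is $n^{-1/2}$ times a sum of $n$ random signs. Let $V$ be an independent standard normal variable. Since $\mathbb Ee^{y\xi}\le e^{y^2/2}$,

$$
\mathbb Ee^{c'a^2\xi^2/2}=\mathbb Ee^{\sqrt{c'}a\xi V}\le\mathbb Ee^{c'a^2V^2/2}=(1-c'a^2)^{-1/2}.
$$

So $\operatorname{Cap}(\sqrt{c'}S_n)$ stays away from zero.

On the other hand, under any point of $S_n$ the matrix $(X+X')/\sqrt{2n}$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance $1/n$, plus $a$ times a rank-one projection. Its largest eigenvalue has the same distribution at all points of $S_n$, and converges in probability to $a+1/a>2$. Under $\theta=0$ it converges to 2 (Benaych-Georges and Nadakuditi, 2011). Hence $\beta_\alpha(S_n)\to0$. ∎

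### A.3. Proofs of Theorem 2 and Corollary 1

Put $X=\sqrt N\Sigma^{-1/2}(\bar Y-\boldsymbol\mu_0)$. For an honest CI, $\phi(X)=P(U\ge\bar\tau_0+t\mid X)$ is feasible for the set $\sqrt NS_t^+$. Theorem 1 gives

$$
P_{\mu_0}(U\ge\bar\tau_0+t)\ge(1-\alpha)^2\operatorname{Cap}(\sqrt NS_t^+).
$$

Integrating over $t$, and arguing in the same way for $L$, proves the lower bound.

For the upper bound, let $\phi_j$ attain $\beta_\alpha(\sqrt NS^+_{2^j})$ for each $j\in\mathbb Z$. Given $X$, let $D_j$ be Bernoulli with mean $\phi_j(X)$. Set

$$
U=\bar\tau_0+\sup_j2^{j+1}D_j,
$$

and define $L$ symmetrically. This CI always contains $[\underline\tau_0,\bar\tau_0]$. If $\tau(\mu)-\bar\tau_0\in[2^j,2^{j+1})$, it covers $\tau(\mu)$ whenever $D_j=1$, which has probability at least $1-\alpha$. The case $\tau(\mu)<\underline\tau_0$ is symmetric, so the CI is honest. Since the sets $S_t^+$ decrease in $t$,

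$$
\mathbb E_{\mu_0}(U-\bar\tau_0)\le\sum_j2^{j+1}\beta_\alpha(\sqrt NS_{2^j}^+)\le4\int_0^\infty\beta_\alpha(\sqrt NS_t^+)\,dt .
$$

Theorem 1 completes the proof of Theorem 2.

For the corollary, we may assume that $R^\pm$ are finite. Let $B=\mathbb E_{\mu_0}\hat\tau^+-\bar\tau_0\ge0$, and let $v$ be the standard deviation of $\hat\tau^+$ under $\mu_0$. If $t>B$ and $Q$ is supported on $\sqrt{cN}S_t^+$, then

$$
t-B\le\operatorname{Cov}_{\mu_0}(\hat\tau^+,L_Q)\le v\sqrt{\mathcal E(Q)-1}.
$$

So the capacity of that set is at most $v^2/(v^2+(t-B)^2)$. Its integral over $t>0$ is at most $B+\pi v/2\le2R^+$. The same argument applies to $\hat\tau^-$, and Theorem 2 gives the result. ∎

### A.4. Proofs of Proposition 1 and (4.3)

Let $\mathcal R$ be the range of $I-H$, and put $T_t=\{\sqrt N\Sigma^{-1/2}\delta:\delta\in\mathcal R,\ \rho(\delta)\ge t\}$. Then $T_t=tT_1$. By the definition of $\bar\rho$, $\operatorname{Cap}(T_t)\ge1/2$ for $t<\bar\rho$ and $\operatorname{Cap}(T_t)\le1/2$ for $t>\bar\rho$.

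(i) Adding $\delta\in\mathcal R$ to $\boldsymbol\mu_0$ leaves $\tau_h$ unchanged, so $T_t\subseteq\sqrt NS_t^+$. Adding $t\Sigma w/(w'\Sigma w)$ raises $\tau_h$ by $t$, so $\sqrt NS_t^+$ also contains a point of norm $t/\operatorname{sd}(\hat\tau)$. Therefore $\Omega_N(\mu_0)\ge\frac12\max\{\bar\rho,\sqrt\pi\operatorname{sd}(\hat\tau)\}$. Now apply Theorem 2.

(ii) We may assume $0<\bar\rho<\infty$, since $\bar\rho=0$ forces $\rho=0$ on $\mathcal R$, and the conventional CI then suffices. Under homoskedasticity, $\sqrt N\Sigma^{-1/2}(\hat\delta-\delta)$ is standard normal on the subspace $\Sigma^{-1/2}\mathcal R$.

Apply the construction of Appendix A.3 to the observation $\hat\delta$ and the parameter $\rho(\delta)$, at $\delta=0$, with level $\alpha/2$ and $c=1/4$. It yields $\hat\rho\ge0$ with $P(\hat\rho\ge\rho(\delta))\ge1-\alpha/2$ for all $\delta$. When $\delta=0$,

$$
\mathbb E\hat\rho\le4C(\alpha/2,1/4)\int_0^\infty\operatorname{Cap}(T_{t/2})\,dt .
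$$

Jensen's inequality gives $\operatorname{Cap}(aS)\le\operatorname{Cap}(S)^{a^2}$ for $a\ge1$. Hence $\operatorname{Cap}(T_t)\le2^{-t^2/\bar\rho^2}$ for $t>\bar\rho$, and the last integral is at most $4\bar\rho$.

The CI $[\hat\tau\pm(z_{1-\alpha/4}\operatorname{sd}(\hat\tau)+\hat\rho)]$ is honest by Bonferroni's inequality. When $\delta=0$, its excess length is at most its length plus $|\hat\tau-\tau_h|$. This proves (ii).

For (4.3), take a hidden distribution under which $\theta=\delta/s$ always has at least $j$ coordinates of absolute value at least $t$. Permute the coordinates at random and give them independent random signs. By Remark 1, the energy remains at most 2. For two independent draws from the new distribution,

$$
2\ge\mathbb E\prod_g\cosh(\theta_g\vartheta_g)\ge1+(\cosh t^2-1)\,\mathbb E\#\{g:|\theta_g|,|\vartheta_g|\ge t\}\ge1+(\cosh t^2-1)\frac{j^2}G .
$$

Since $\cosh y-1=2\sinh^2(y/2)$ and $\operatorname{arsinh}y\le\log(1+2y)$ for $y\ge0$, we obtain $t^2\le2\log(1+\sqrt{2G}/j)$. ∎

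## Appendix B. Proofs of Results in Section 5

### B.1. Proof of Theorem 3

(i) Fix $t>0$. Constant functions $u_j$ never reach $\bar\tau_0+t$ and can be dropped. The set $S=\sqrt NS_t^+$ is then a union of at most $k$ half-spaces $\{\theta:e_j'\theta\ge r_j\}$, with $\|e_j\|=1$ and $r_j>0$. At sample size $\kappa N$, the union CI reaches $\bar\tau_0+t$ under $\mu_0$ on the event

$$
E=\bigcup_j\{e_j'Z\ge\sqrt\kappa\,r_j-z\}.
$$

Let $q=P(E)$. We show that $q\le e^\eta\operatorname{Cap}(S)$. Integrating over $t$, treating the lower endpoint in the same way, and applying Theorem 2 then proves (i). We may assume $q>0$.

If $\sqrt\kappa r_j<2z$ for some $j$, the point mass at $r_je_j$ gives $\operatorname{Cap}(S)\ge e^{-4z^2/\kappa}\ge e^{-\eta}$, as required.

Otherwise, partition $E$ into events $E_j$ according to the first index at which the inequality holds, and discard those with probability zero. Put $q_j=P(E_j)$, $v_j=\mathbb E[Z\mid E_j]$ and $a=4/\kappa$. Then $e_j'v_j\ge\sqrt\kappa r_j/2$, so $\sqrt a\,v_j\in S$. Let $Q$ give this point mass $q_j/q$.

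By Jensen's inequality,

$$
e^{\|v_j\|^2}\le\mathbb E[e^{v_j'Z}\mid E_j]\le e^{\|v_j\|^2/2}/q_j,
$$

so $\|v_j\|^2\le2\log(1/q_j)$. By Jensen's inequality again, followed by Cauchy–Schwarz,

$$
\sum_i\frac{q_i}qe^{av_j'v_i}\le\frac1q\mathbb E[e^{av_j'Z}\mathbf 1_E]\le q^{-1/2}e^{a^2\|v_j\|^2}\le q^{-1/2}q_j^{-2a^2}.
$$

Since $\kappa\ge8$, we have $2a^2\le1/2$. Averaging over $j$ and using the concavity of $x\mapsto x^{2a^2}$,

$$
\mathcal E(Q)\le q^{-1/2}(k/q)^{2a^2}\le k^{32/\kappa^2}/q\le e^\eta/q .
$$

(ii) Let $\Sigma=I_G$ and $\boldsymbol\mu_0=0$, and let the identified set be $[\pm\sum_g|\mu(x_g)|]$, so that $k=2^G$. The union CI contains $[\pm\sum_g|\bar Y_g|]$. Its expected excess length at sample size $\kappa N$ is therefore at least $G/\sqrt{\kappa N}$.

Every point of $\sqrt NS_t^\pm$ has squared norm at least $Nt^2/G$. For any $Q$, each moment $\mathbb E(\theta'\vartheta)^n=\|\mathbb E\theta^{\otimes n}\|^2$ is nonnegative. If $Q$ is supported on one of these sets, it follows that

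$$
\mathcal E(Q)\ge1+\tfrac12\|\mathbb E\theta\theta'\|_F^2\ge1+\frac{(\mathbb E\|\theta\|^2)^2}{2G}\ge1+\frac{N^2t^4}{2G^3}.
$$

By Theorem 2, $\mathcal L_N(\mu_0)$ is at most $G^{3/4}/\sqrt N$ times a constant that depends only on $\alpha$. Since $G=\log_2k$, the claim follows. ∎

### B.2. Proof of Theorem 4

By symmetry, it suffices to treat the upper endpoint. Write $\bar Y_g=\mu_0(x_g)+s_gZ_g$, and evaluate $\delta$ and $\tau_h$ at $\mu_0$. For the index set $I$ of either side of the threshold, define $t_I$ by

$$
\sum_{g\in I}\bar\Phi(d_g)=\frac12,\qquad d_g=\frac{t_I-|\delta_g|}{s_g}.
$$

Then $d_g\ge0$ for all $g$. Let $T$ be $\tau_h$ plus the sum of $t_I$ over the two sides. By (3.2), $T\ge\bar\tau_0$.

*Step 1: the BME endpoint is not much larger than $T$.* For $d,x\ge0$ we have $\bar\Phi(d+x)\le\bar\Phi(d)e^{-x^2/2}$. Hence

$$
P\Big(\max_{g\in I}|\delta_g+s_gZ_g|>t_I+x\bar s\Big)\le2\sum_{g\in I}\bar\Phi(d_g+x)\le e^{-x^2/2}.
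$$

The residual $\hat\delta_g$ differs from $\delta_g+s_gZ_g$ by the noise in the $g$th fitted value. On each side, this noise has the form $b_g'\zeta$, with $\zeta\sim\mathcal N(0,I_{p+1})$ and $\|b_g\|\le\bar s$. Its largest absolute value thus has mean at most $\sqrt{p+1}\,\bar s$.

In addition, $\mathbb E|\hat\tau-\tau_h|\le\bar s$, and each standard deviation entering $U_{\rm BME}$ is at most $5\bar s$. Therefore

$$
\mathbb E(U_{\rm BME}-T)_+\le A_1\bar s,\qquad A_1=1+\sqrt{2\pi}+2\sqrt{p+1}+5z. \tag{B.1}
$$

*Step 2: a perturbation that is hard to detect.* Choose $x>0$ with $3e^{-x^2/2}=\varepsilon/2$, and put $A_2=2x+2\sqrt{2(p+2)}$. For each side $I$, we construct a random perturbation $\Delta$ of the cell means on that side with two properties:

- (a) Every realization satisfies $w'\Delta+\max_{g\in I}|\delta_g+\Delta_g-(H\Delta)_g|\ge t_I-A_2\bar s$.
- (b) The resulting mixture distribution of $(\bar Y_g)_{g\in I}$ is within $\varepsilon/4$ in total variation of its distribution under $\mu_0$.

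If $d_g\le2x$ for some $g\in I$, take $\Delta=0$. Otherwise, put $o_g=H_{gg}+w_g^2s_g^2/\bar s^2$. The leverages $H_{gg}$ lie in $[0,1]$ and sum to $p+1$ on each side, so $\sum_{g\in I}o_g\le p+2$.

Retain the cells with $o_gd_g^2\le2(p+2)$. Since $d^2\bar\Phi(d)\le1/e$ for $d\ge0$, the other cells contribute at most

$$
\sum_{g\in I}\frac{o_gd_g^2\bar\Phi(d_g)}{2(p+2)}\le\frac1{2e}<\frac14
$$

to $\sum_{g\in I}\bar\Phi(d_g)$. Draw one retained cell $g$ with probability $q_g$ proportional to $\bar\Phi(d_g)$. Then $q_g\le4\bar\Phi(d_g)$. Move the mean of that cell by $r_gs_g$ in the direction of $\delta_g$, where $r_g=d_g-x>x$. If $\delta_g=0$, move it upward.

The absolute specification error at $g$ becomes

$$
|\delta_g|+(1-H_{gg})r_gs_g=t_I-xs_g-H_{gg}r_gs_g .
$$

Both $H_{gg}r_gs_g$ and $|w'\Delta|$ are at most $\sqrt{o_g}\,d_g\bar s\le\sqrt{2(p+2)}\,\bar s$. This proves (a).

For (b) we use a truncated second moment, as in Ingster and Suslina (2003). The likelihood ratio of the mixture is $\Lambda=\sum_gq_g\exp(r_g\xi_g-r_g^2/2)$, where the $\xi_g=\pm Z_g$ are independent standard normal. Let $\tilde\Lambda\le\Lambda$ be obtained by multiplying the $g$th term by $\mathbf 1\{\xi_g\le d_g\}$. Then $\mathbb E\tilde\Lambda=\Phi(x)$. Using $\bar\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$,

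$$
\operatorname{Var}\tilde\Lambda\le\sum_gq_g^2e^{r_g^2}\bar\Phi(r_g-x)\le\sum_g4q_g\bar\Phi(r_g+x)\,e^{r_g^2}\,\bar\Phi(r_g-x)\le e^{-x^2}.
$$

The total variation distance is $\mathbb E(1-\Lambda)_+\le\mathbb E|1-\tilde\Lambda|\le\frac32e^{-x^2/2}=\varepsilon/4$. This proves (b).

*Step 3: conclusion.* Perturb the two sides independently. The matrix $H$ is block diagonal across sides, so (a) shows that each perturbed vector of cell means belongs to a CEF in the BME class with $\tau\ge T-2A_2\bar s$. Honesty and (b) give

$$
P_{\mu_0}(U\ge T-2A_2\bar s)\ge1-\alpha-\varepsilon/2. \tag{B.2}
$$

By (B.1) and Markov's inequality, $U_{\rm BME}\le T+2A_1\bar s/\varepsilon$ with probability at least $1-\varepsilon/2$. Together with (B.2), this proves the first claim. The same two displays also give

$$
\mathbb E(U-\bar\tau_0)_+\ge(1-\alpha-\varepsilon)(T-\bar\tau_0)-2A_2\bar s\ge(1-\alpha-\varepsilon)\,\mathbb E(U_{\rm BME}-\bar\tau_0)_+-(A_1+2A_2)\bar s .
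$$

Adding the corresponding inequality for the lower endpoint proves the second claim. Both claims hold with $A=2A_1/\varepsilon+4A_2$. ∎
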